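# Self-Synchronizing Unlimited Sampling of Multiband Signals: A Regular-Polygon Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive unfolding of modulo samples starts from a fold-free segment, and one wrong decision can corrupt its output forever. We ask when the same recursion, with other taps, returns to the true signal by itself within a bounded time from every state. We consider bounded multiband signals with known aliased spectrum $E$, noiseless samples, and real taps of period $n$ that may couple the I and Q components. Such taps exist at every dynamic range if and only if $E$ contains no full conjugacy class of roots of unity over $\mathbb Q(\jmath)$ and $E\cap\overline E$ contains no regular $n$-gon. If the first condition fails, no decoder works at large dynamic range. If the second fails, no such recursion gains any dynamic range. The proof constructs integer filter banks of determinant one that are arbitrarily small on $E$; it does not bound their length. For sufficiently narrow bands at irrational normalized carriers, we also give a fixed scalar filter that makes only finitely many errors from every state.

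## I. Introduction

A multiband (MB) signal occupies a few frequency intervals and can often be sampled far below its Nyquist rate. In the Unlimited Sensing Framework (USF) [2], the signal is folded before sampling, so that large amplitudes do not saturate the converter. Shtendel and Bhandari [1] combined these ideas in a single channel. Their algorithm predicts each sample from previously unfolded ones, using a filter with zeros at the carriers, and then selects the nearest value consistent with the measurement.

This recursion also underlies [3] and [4], and it relies on a correct past. The guarantees in [1] and [3] obtain that past from an initial segment without folds. A receiver switched on beside a strong transmitter has no such segment. Neither does one whose memory has been corrupted by an outlier. This raises a question: *can the taps be chosen so that the recursion repairs its own state?*

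Earlier work supplies several ingredients. The method of [2] needs no fold-free segment, but it treats oversampled lowpass signals and leaves an additive constant undetermined. Applying an integer matrix before unfolding is the idea of integer forcing [5]. Zhang et al. [6] showed that conjugacy classes over $\mathbb Q(\jmath)$ govern identifiability in a finite modulo-DFT model. Romero and Shafkulovska [7] used small integer polynomials to prove that unfolding is unstable without an a priori bound.

Small integer polynomials go back to Fekete; see [8]. That theory does not control the determinant of a bank of such filters, which turns out to decide our question. The link between polynomial inverses and finite error propagation is familiar from convolutional codes [9], and our row operations are lifting steps as in [10].

**Contributions.** For known bands and noiseless samples, we obtain:

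1. A necessary and sufficient condition, for every tap period, for self-synchronization in bounded time at every dynamic range (Theorem 1). It requires neither the fold-free segment nor the rate factor exponential in the number of bands that appear in [1].
2. A determinant-one version of Fekete's theorem (Lemma 3).
3. An explicit scalar filter that synchronizes eventually, for sufficiently narrow bands at irrational normalized carriers (Theorem 2).

**Notation.** The unit circle is $\mathbb T$, and a bar denotes complex conjugation. The variable $z$ also denotes the unit delay. A smooth function $f$ on $\mathbb T$ acts on bounded sequences by convolution with its Fourier coefficients, whose $\ell^1$ norm is $\|f\|_1$. We scale the folding threshold to $\lambda=1/2$, so $\mathscr M$ reduces real and imaginary parts modulo $1$ into $[-1/2,1/2)$.

## II. Towards Self-Synchronization

**Signal Model.** As in [1], let

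$$x(t)=\sum_{p=0}^{P-1}\varphi_p(t)e^{-\jmath\omega_pt},\tag{1}$$

where each $\varphi_p$ is bounded and bandlimited to $[-\Omega_B,\Omega_B]$. The samples $x[k]=x(kT_S)$ have spectrum in

$$E=\{e^{\jmath\omega T_S}:|\omega-\omega_p|\le\Omega_B\text{ for some }p\}.$$

This means that $fx=0$ whenever the smooth function $f$ vanishes near $E$. Let $\mathcal X(E,\rho)$ be the set of sequences with spectrum in $E$ and $\|x\|_\infty\le\rho\lambda$. Thus $\rho$ is the dynamic range gain.

We treat two cases together. In the *complex case*, put $\mathcal O=\mathbb Z[\jmath]$ and $N=2n$. In the *real case*, signals are real, $E=\overline E$, $\mathcal O=\mathbb Z$ and $N=n$.

**Problem Formulation.** Given $y[k]=\mathscr M(x[k])$, the decoder computes, for $k\ge0$,

$$\hat x[k]=v[k]+\mathscr M(y[k]-v[k]),\qquad v[k]=-\sum_{i=1}^d\Psi_{k,i}\,\hat x[k-i].\tag{2}$$

The taps have period $n$ in $k$. They are real numbers in the real case, and real $2\times2$ matrices acting on the I and Q components in the complex case. Ordinary complex taps are a special case.

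We call (2) **self-synchronizing** on $\mathcal X(E,\rho)$ if there is a $K$ such that $\hat x[k]=x[k]$ for all $k\ge K$, all $x\in\mathcal X(E,\rho)$ and all initial states. Such a decoder also recovers within $K+n$ samples after any burst of corrupted measurements.

The answer involves two conditions.

- **(a)** There is no root of unity all of whose conjugates over $\mathbb Q(\jmath)$ lie in $E$.
- **(b)** The set $E\cap\overline E$ contains no regular $n$-gon $\{\zeta e^{2\pi\jmath a/n}:0\le a<n\}$. A $1$-gon is a point, and a $2$-gon is an antipodal pair.

**Solution Approach.** The filters $\Psi(z)=1+\sum_i\Psi_iz^i$ of [1] and [3] have $|\Psi_d|=1$. Suppose $\|\Psi x\|_\infty\le1/4$. If an error at time $k\ge0$ were followed by $d$ correct outputs, then $|(\Psi(\hat x-x))[k+d]|\ge1$. But (2) bounds this quantity by $1/\sqrt2+1/4<1$. Hence one error causes infinitely many.

To avoid this, we work with blocks. Put $w=z^n$. Let $B$ be the column with entries $z^a$ for $0\le a<n$, together with the entries $-\jmath z^a$ in the complex case. Then $\mathbf x[m]=\operatorname{Re}(Bx)[nm]\in\mathbb R^N$ lists the real coordinates of one block. For $A\in SL_N(\mathbb Z[w])$,

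$$(A\mathbf x)[m]=\operatorname{Re}(Qx)[nm],\qquad Q=A(z^n)B.\tag{3}$$

If every filter $Q_l$ is small on $E$, then $A\mathbf x$ can be read from the folded data. Since $A^{-1}$ is also polynomial, errors last only a bounded time.

### A. The Proposed Filter Bank

Assume (a) and (b), which force $N\ge2$. We use the standard fact that the conjugates of a root of unity over a fixed number field become equidistributed on $\mathbb T$ as its order grows.

Let $F$ be a small closed neighborhood of $E$ in $\mathbb T$, made of finitely many arcs and symmetric in the real case. Condition (b) holds for $F$ by compactness. Condition (a) also persists. Indeed, all small neighborhoods miss a fixed arc around $1$, only finitely many conjugacy classes miss that arc, and each of them has a point outside $E$.

Associate with $A$ the *dual basis* $\ell=A^{-\mathsf T}B^{-1}$, where $B^{-1}$ is the entrywise inverse. The next two lemmas are proved in the Supplementary Material. The first says that $N-1$ of the filters can approximate anything away from a fixed finite set. The second handles that finite set.

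**Lemma 1.** *There is an integer $L\ge1$, depending only on $F$ and $n$, with the following property. Let $A\in SL_N(\mathbb Z[w])$, suppose $\ell_l$ has no zero on $\mathbb T$, and let $b\ge1$ be an integer. Let $h\in C^\infty(F)$ vanish near the $nL$-th roots of unity, with $h(\bar z)=\overline{h(z)}$ in the real case. Then $h$ lies in the $C^\infty(F)$-closure of*

$$\Gamma=\sum_{i\ne l}bw\,\mathbb Z[w]\,Q_i.$$

**Lemma 2.** *For every $\varepsilon>0$ there are a matrix $A\in SL_N(\mathbb Z[w])$ with $A(0)=I$ and a prime $b$ such that:*

1. *$|Q_l(\zeta)|\le\varepsilon$ for every $l$ and every $\zeta\in F$ with $\zeta^{nL}=1$;*
2. *if $A'\in SL_N(\mathbb Z[w])$ and $A'\equiv A\pmod{bw}$, then no member of the dual basis of $A'$ vanishes on $\mathbb T$.*

**Lemma 3 (Small Unimodular Filter Banks).** *Under (a) and (b), for every $\eta>0$ there is an $A\in SL_N(\mathbb Z[w])$ with $A(0)=I$ such that*

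$$\|Q_lx\|_\infty\le\eta\|x\|_\infty$$

*for every $l$ and every bounded $x$ with spectrum in $E$.*

*Proof.* Start with $A$ and $b$ from Lemma 2. Fix a smooth, even, compactly supported function $\beta$ equal to $1$ near $0$. For small $\delta$, put

$$\kappa_\delta(z)=\sum_{\zeta\in F,\ \zeta^{nL}=1}\beta\big(\arg(z/\zeta)/\delta\big).$$

Each bump has norm $\|\cdot\|_1$ bounded independently of $\delta$. As $\delta\to0$, its product with $Q_l-Q_l(\zeta)$ tends to zero in $L^2$ together with its derivative, and hence in $\|\cdot\|_1$. So for small $\delta$ we have $\|\kappa_\delta Q_l\|_1\le C\varepsilon$, where $C$ depends only on $nL$ and $\beta$.

Now treat $l=1,\dots,N$ in turn. Apply Lemma 1 to the current matrix with $h=(\kappa_\delta-1)Q_l$. Adding a suitable element of $\Gamma$ to $Q_l$ gives a filter $Q_l'$ as close as we wish to $\kappa_\delta Q_l$ in $C^1(F)$. This operation changes only row $l$. It preserves the determinant and the class of $A$ modulo $bw$. By Lemma 2, the hypothesis of Lemma 1 therefore holds at every step.

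Finally, fix a smooth $\chi$ supported in $F$ and equal to $1$ near $E$. Then $Q_l'x=(\chi Q_l')x$, and for a close enough approximation,

$$\|\chi Q_l'\|_1\le\|\chi\|_1\|\kappa_\delta Q_l\|_1+\|\chi(Q_l'-\kappa_\delta Q_l)\|_1\le(C\|\chi\|_1+1)\varepsilon.$$

Taking $\varepsilon$ small proves the lemma. ∎

### B. Recovery Algorithm

**Theorem 1 (Self-Synchronizing Multiband Unfolding).** *Fix $E$ and $n\ge1$. A self-synchronizing recursion (2) of period $n$ exists on $\mathcal X(E,\rho)$ for every $\rho$ if and only if (a) and (b) hold. More precisely:*

1. *If both hold, the taps can be chosen with integer entries.*
2. *If (a) fails and $\rho$ is large enough, the modulo samples do not determine the signal.*
3. *If (b) fails, no such recursion exists for any $\rho>1$.*

*Proof.* **1)** Take $A$ from Lemma 3 with $\eta<1/\rho$, and use the block prediction $(I-A)\hat{\mathbf x}$. Since $A(0)=I$, this is a recursion of the form (2).

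For $m\ge1$, the error $\mathbf e[m]=\hat{\mathbf x}[m]-\mathbf x[m]$ is an integer vector, and $(A\hat{\mathbf x})[m]$ has entries in $[-1/2,1/2)$. By (3), the entries of $A\mathbf x$ have modulus below $1/2$. For $m>\deg A$, the vector $(A\mathbf e)[m]$ is thus an integer vector with entries of modulus below $1$, so it vanishes. Hence $\mathbf e=A^{-1}A\mathbf e$ vanishes for $m>\deg A+\deg A^{-1}$.

**2)** Sum the tones $\zeta^{-k}$ over a conjugacy class contained in $E$. In the real case use the class over $\mathbb Q$, which lies in $E$ by symmetry. The sum is a nonzero periodic $\mathcal O$-valued sequence, and it folds to zero.

**3)** Suppose (2) is self-synchronizing. In block form, $\hat{\mathbf x}-\mathbf v=\boldsymbol\Psi(w)\hat{\mathbf x}$ for a real matrix polynomial $\boldsymbol\Psi$. By causality, $\det\boldsymbol\Psi(0)=1$.

Take $x=0$, multiply any initial state by $t$, and let $t\to\infty$. Since $\mathscr M$ is bounded, $\hat x/t$ converges at each time to the solution of the linear recursion $\hat x=v$. Every solution of this linear recursion therefore vanishes from time $K$ on. If $\boldsymbol\Psi(w_0)\mathbf a=0$ for some $\mathbf a\ne0$, then $w_0\neq0$, and the real or imaginary part of $\mathbf aw_0^{-m}$ is a solution that does not. Thus the determinant has no zeros, and

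$$\det\boldsymbol\Psi\equiv1.\tag{4}$$

Now let the $n$-gon through $\zeta$ lie in $E\cap\overline E$. For $\mathbf a\in\mathbb C^N$ with $\|\mathbf a\|_2\le\rho/2$, consider the signal with blocks $\operatorname{Re}(\mathbf a\zeta^{-nm})$. It is a combination of tones from this $n$-gon and its conjugate, so it belongs to $\mathcal X(E,\rho)$. Correct decoding of all these signals at one large $m$ forces every row of $\boldsymbol\Psi(\zeta^n)$ to have Euclidean norm at most $1/\rho$. Hadamard's inequality and (4) give $1\le\rho^{-N}$. ∎

Both converses use only finite sums of tones, which are samples of signals of the form (1).

> **Algorithm 1: Self-Synchronizing Recovery**
>
> **Input:** folded blocks $\mathbf y[m]$, and $A=I+\sum_{i\ge1}A_iw^i$ from Lemma 3 with $\eta<1/\rho$.
>
> 1. Fill the memory with arbitrary values.
> 2. For $m\ge1$, compute $\mathbf v[m]=-\sum_iA_i\hat{\mathbf x}[m-i]$ and $\hat{\mathbf x}[m]=\mathbf v[m]+\mathscr M(\mathbf y[m]-\mathbf v[m])$.
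>
> **Result:** $\hat{\mathbf x}[m]=\mathbf x[m]$ for $m>\deg A+\deg A^{-1}$.

**Complex Signals, Fixed Taps ($n=1$).** Condition (b) says that the aliased spectrum avoids its mirror image. For alias-free bands, this requires more than twice the Landau rate. General $2\times2$ taps are essential: for a fixed complex scalar filter, (4) forces $\Psi=1$.

**Real Bandpass Signals ($P=2$).** Fixed taps give no gain, since $E=\overline E$. Two alternating filters give every gain *exactly when the band contains no multiple of $f_S/4$ or $f_S/6$*, where $f_S=1/T_S$.

To see this, note first that such a multiple violates (a). Otherwise, in cycles per sample, the band aliases to an interval in $(0,1/2)$ that avoids $1/6$, $1/4$ and $1/3$. This excludes the roots of unity of orders $1,2,3,4,6$. Every other order $q$ has reduced fractions $a/q\in(0,1/2)$ on both sides of $1/4$, so (a) holds. An antipodal pair in $E$ would put some $f$ and $1/2-f$ in the interval, and hence also $1/4$. So (b) holds for $n=2$.

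**General Multiband Signals.** Under (a), the set $E$ has a gap, and (b) holds as soon as $2\pi/n$ is shorter than that gap. Thus, whenever any decoder achieves unlimited dynamic range, a self-synchronizing recursion does so with a period independent of $\rho$.

### C. Scalar Taps and Eventual Recovery

Fixed scalar taps can still recover when the bands are narrow and the recovery time may depend on the initial state. The proof uses a multiplier argument from absolute stability [11], of the kind applied to digital filters in [12]. The filter interlaces poles and zeros as in Foster's reactance theorem [13].

**Theorem 2.** *Fix $\rho\ge1$ and aliased carriers $z_p=e^{\jmath\omega_pT_S}$, none of which is a root of unity. There is a scalar polynomial $\Psi$ with $\Psi(0)=1$, real for conjugate-symmetric carriers, with the following property. If $\Omega_BT_S$ is sufficiently small and $\sum_p\|\varphi_p\|_\infty\le\rho\lambda$, then (2) makes only finitely many errors from every initial state.*

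*Proof.* **1) The filter.** Dirichlet's approximation theorem gives $\tau\ge1$ with $0<|1-z_p^\tau|\le1/(10\rho)$ for all $p$. Put $\sigma(u)=(1-u)/(1+u)$, and let $\jmath\nu_i$ be the distinct values of $\sigma(z_p^\tau)$. The $\nu_i$ are real and nonzero. Choose $0<\delta\le1/(10P)$ with $\delta|\nu_i|<|\nu_i-\nu_{i'}|$ for $i\ne i'$. Then

$$G(\sigma)=\prod_i\frac{\sigma-\jmath\nu_i}{\sigma-\jmath(1+\delta)\nu_i}\quad\text{satisfies}\quad\frac{G(\sigma)}\sigma=\frac{c_0}\sigma+\sum_i\frac{c_i}{\sigma-\jmath(1+\delta)\nu_i},$$

where $c_0\ge(1+\delta)^{-P}\ge9/10$ and

$$c_i=\frac\delta{1+\delta}\prod_{i'\ne i}\frac{(1+\delta)\nu_i-\nu_{i'}}{(1+\delta)(\nu_i-\nu_{i'})}>0.$$

For $0<r<1$, put $u=rz^\tau$, $M=1-u$ and $a=1-G(1)/3$, and define

$$\Psi=aM+\tfrac13(1+u)G(\sigma(u)).$$

This function is holomorphic on the closed unit disc, and $\Psi(0)=1$. Since $|G(1)|\le1$, we have $\operatorname{Re}a\ge2/3$ and $|a|\le4/3$.

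On $\mathbb T$ we have $\operatorname{Re}\sigma>0$ and $\operatorname{Re}(1/\sigma)=(1-r^2)/|M|^2$. Hence

$$\operatorname{Re}(\Psi/M)\ge\tfrac23+\tfrac35\,r(1-r)/|M|^2.$$

Because $|M|^2+r(1-r)=r|1-z^\tau|^2+1-r$, this gives

$$\operatorname{Re}(\Psi\overline M)-\tfrac35\big(r|1-z^\tau|^2+1-r\big)\ge c|M|^2\tag{5}$$

with $c=1/15$.

As $r\to1$, the value $\Psi(z_p)$ tends to $a(1-z_p^\tau)$. We may therefore fix $r$ and truncate the Taylor series of $\Psi$ so that $|\Psi(z_p)|\le1/(6\rho)$ and (5) holds with $c=1/20$. For small $\Omega_BT_S$, Bernstein's inequality gives

$$\|\Psi x\|_\infty\le\frac\rho2\Big(\frac1{6\rho}+\Omega_BT_S\sum_ii|\Psi_i|\Big)\le\frac1{10}.$$

**2) The error.** Let $e=\hat x-x$ for $k\ge0$, and $e=0$ earlier. For $k\ge d$, both components of $(\Psi e)[k]$ have modulus at most $3/5$. Every Gaussian integer $g$ satisfies $|\operatorname{Re}g|+|\operatorname{Im}g|\le|g|^2$. Since $Me=r(1-z^\tau)e+(1-r)e$, the sequence

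$$W_e=\operatorname{Re}(\Psi e\cdot\overline{Me})-\tfrac35\big(r|(1-z^\tau)e|^2+(1-r)|e|^2\big)$$

is nonpositive for $k\ge d$.

For any $K$, let $e'\in\ell^2$ agree with $e$ up to time $K$ and satisfy $Me'=0$ afterwards. Then $W_{e'}\le0$ after time $K$. Parseval's identity and (5) give

$$c\sum_{k\le K}|(Me)[k]|^2\le\sum_kW_{e'}[k]\le\sum_{k\le K}W_e[k].$$

The right side is bounded above independently of $K$. Thus $Me\in\ell^2$, and so $e\in\ell^2$. An $\mathcal O$-valued sequence in $\ell^2$ has finite support. ∎

## III. A Worked Example

Take a complex signal with one aliased carrier $\zeta=e^{2\pi\jmath/3}$, and let $n=1$. With $J=z-z^2$, the matrix

$$A=\begin{pmatrix}1+4J^2+2J^4&2J+2J^3\\5J+10J^3+4J^5&1+6J^2+4J^4\end{pmatrix}$$

has determinant $1$ and satisfies $A(0)=I$. Since $J(\zeta)=\jmath\sqrt3$ and $B=(1,-\jmath)^{\mathsf T}$,

$$Q_1(\zeta)=7-4\sqrt3\approx0.072,\qquad Q_2(\zeta)=\jmath(11\sqrt3-19)\approx0.053\jmath.$$

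For every $\rho<7+4\sqrt3\approx13.9$ and a sufficiently narrow band, Algorithm 1 is therefore exact after 20 samples from any state.

## IV. Conclusions

Self-synchronization in bounded time at unlimited dynamic range has exactly two obstructions. Periodic integer signals defeat every decoder, and regular $n$-gons in $E\cap\overline E$ defeat recursions of period $n$.

The general construction gives no bound on filter length, recovery time or noise gain, and we report no numerical or hardware experiments. Quantitative bounds are the natural next step. It also remains open whether fixed scalar taps can achieve eventual recovery at every dynamic range while the bandwidth stays fixed.

## V. Supplementary Material

Besides Dirichlet's unit theorem, we use three results.

- **[14]** If $h$ lies outside the closure of an additive subgroup $\Gamma$ of a real nuclear locally convex space, then some continuous linear functional is integer-valued on $\Gamma$ but not at $h$.
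- **Pólya–Carlson; see [15, Thm. 1.2].** Suppose a power series has coefficients in the integers of a number field, and all its conjugate series converge in the unit disc. Then either $\mathbb T$ is its natural boundary, or it is rational with all poles at roots of unity.
- **[16]; see also [17].** For $N\ge2$, the group $SL_N(\mathbb Z[w]/(w^L-1))$ is generated by elementary matrices.

### A. Sheets and Rotations

Take one copy of $\mathbb C\setminus\{0\}$ in the real case and two in the complex case, and call them *sheets*. On the second sheet, a function $G$ is read as $\overline{G(\bar z)}$. The points of the sheets are then the ring homomorphisms $\mathcal O[z^{\pm1}]\to\mathbb C$, so the Galois group acts on the algebraic points.

The *fibre* over $w_0$ consists of the $N$ points with $z^n=w_0$. A *rotation* is a map $z\mapsto\xi z$, with $\xi^n=1$, from one sheet to the same or the other sheet. Given two points of a fibre, exactly one rotation carries the first to the second.

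A point with $|z|=1$ is *occupied* if it lies in $F$ on the first sheet or in $\overline F$ on the second. Otherwise it is *free*. By (b), every fibre over $\mathbb T$ has a free point. By (a), so does every Galois orbit of roots of unity. In particular, $z=1$ is free on each sheet.

**Lemma 4.** *Let a family of rotations be closed under composition and inversion. If it contains every rotation that carries some free point to a free point, then it contains all rotations.*

*Proof.* Let $U$ be the set of points on the unit circles that some member of the family carries to a free point. If $s\in U$, then composition shows that every rotation carrying $s$ to a free point is a member. The free points form an open set that meets every fibre over $\mathbb T$, so both $U$ and its complement are open. Since $U$ contains the free points, it meets each circle and is therefore everything.

Given a rotation $\gamma$ and a point $s$ on its circle, members carry both $s$ and $\gamma s$ to one common free point. Hence $\gamma$ is a member. ∎

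For a Laurent series $G=\sum_kG_kz^k$, with real coefficients in the real case, its average over a fibre is

$$\operatorname{tr}G=\sum_m\operatorname{Re}(G_{nm})w^m.$$

We have $\operatorname{tr}(B_iB_l^{-1})=\delta_{il}$, and hence $\operatorname{tr}(Q_i\ell_l)=\delta_{il}$. Thus the $\ell_i$ are linearly independent on every fibre, and

$$G=\sum_i\operatorname{tr}(Q_iG)\,\ell_i.\tag{S1}$$

Taking $G=1$ shows that the $\ell_i$ have no common zero in $\mathbb C\setminus\{0\}$.

### B. Proof of Lemma 1

The space $C^\infty(F)$ and its conjugate-symmetric subspace are nuclear. By [14], it suffices to show that every continuous real-linear functional that is integer-valued on $\Gamma$ vanishes at $h$.

Write such a functional as $b^{-1}\operatorname{Re}\langle\nu,\cdot\rangle$. Here $\nu$ is a distribution on $\mathbb T$ supported in $F$, with real moments in the real case. We show that $\nu$ is supported on the $nL$-th roots of unity.

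The Cauchy transform $Y(z)=\langle\nu(\zeta),z/(z-\zeta)\rangle$ is holomorphic on the Riemann sphere outside $F$. For $|z|>1$ it equals $\sum_{k\ge0}\langle\nu,\zeta^k\rangle z^{-k}$, whose coefficients grow at most polynomially. For $m\ge1$ and $i\ne l$, the coefficient of $w^{-m}$ in $\operatorname{tr}(Q_iY)$ is the integer $\operatorname{Re}\langle\nu,w^mQ_i\rangle$. By (S1), on every sheet and for $|z|>1$,

$$Y=g+\psi(w)\ell_l+\Pi,\qquad g=\sum_{i\ne l}g_i(w)\ell_i.\tag{S2}$$

Here $\psi=\operatorname{tr}(Q_lY)$, the term $\Pi$ is a Laurent polynomial, and each $g_i\in\mathbb Z[[w^{-1}]]$ has coefficients of polynomial growth.

**1) $Y$ is rational.** Put $f=Y/\ell_l$. Consider the rotations $\gamma$ for which $f-f\circ\gamma$ equals one rational function on both sides of the circle. They are closed under composition and inversion.

Suppose $\gamma$ carries a free point $s$ to a free point. Then

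$$D=Y\,(\ell_l\circ\gamma)-(Y\circ\gamma)\,\ell_l$$

is holomorphic across an arc around $s$. The $\psi$ term of (S2) cancels in $D$. So, up to a Laurent polynomial, $D$ is a series in $1/z$ with coefficients in $\mathbb Z[\jmath,e^{2\pi\jmath/n}]$, all of whose conjugates grow polynomially. By Pólya–Carlson, $D$ is rational outside the circle. Continuation through the arc gives the same rational function inside. Thus $\gamma$ belongs to the family, and by Lemma 4 every rotation does.

At an occupied point, choose $\gamma$ carrying it to a free point. The identity $f=f\circ\gamma+\text{(rational)}$ extends $Y$ meromorphically across that point. Hence $Y$ is meromorphic on the sphere, and so rational.

The functions $\psi$ and $g_i$ are fibre averages up to polynomials, so they are rational too. The $g_i$ lie in $\mathbb Q(w)$, and their poles on $\mathbb T$ are roots of unity.

**2) These roots of unity have bounded order.** Suppose the largest pole order of the $g_i$ at the primitive $q$-th roots of unity is $r\ge1$. Let $\Phi_q$ be the cyclotomic polynomial. On the points over these roots, consider the finite-valued function

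$$c=\Phi_q(w)^r\,g/\ell_l.$$

It commutes with the Galois action. At a free point $Y$ is regular, so (S2) gives $c=-\Phi_q^r\psi$ there. Thus $c$ takes a single value on the free points of each fibre.

Let $\gamma$ carry some free point, and hence some arc of free points, to free points. There are finitely many such rotations. By equidistribution, there is a $q_0$, depending only on $F$ and $n$, with the following property. If $q>q_0$, every point under consideration on the source sheet of $\gamma$ has a conjugate over $\mathbb Q(\jmath,e^{2\pi\jmath/n})$ in that arc. This conjugation commutes with $\gamma$, so $c\circ\gamma=c$ at all these points.

For $q>q_0$, Lemma 4 now shows that $c$ is constant on each fibre. On a fibre we then have

$$\sum_{i\ne l}(\Phi_q^rg_i)(w_0)\,\ell_i=c\,\ell_l,$$

with a nonzero coefficient on the left. This contradicts linear independence. Hence $q\le q_0$, and we put $L=q_0!$.

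**3) The support of $\nu$.** Let $w_0\in\mathbb T$ with $w_0^L\ne1$. Then $g$ is regular on the fibre over $w_0$. At a free point of this fibre, (S2) and $\ell_l\ne0$ show that $\psi$ is regular at $w_0$. So $Y$ is regular on the entire fibre. Since $\nu$ is the jump of $Y$ across $\mathbb T$, it is supported where $z^{nL}=1$. ∎

### C. Proof of Lemma 2

**1) A contracting unit.** The ring $\mathcal A=\mathcal O[z]/(z^{nL}-1)$ is an order in a product of number fields. Its homomorphisms to $\mathbb C$ form the set $S$ of points with $z^{nL}=1$. By Dirichlet's unit theorem, the functions $\log|u|$, for $u\in\mathcal A^\times$, form a full lattice in the space of conjugation-invariant functions $t:S\to\mathbb R$ that sum to zero on each Galois orbit.

Define a matrix $H_u$ over $\mathbb Z[w]/(w^L-1)$ by $H_uB=uB$. Summation over fibres takes $\log|u|$ to $\log|\det H_u|$. Since $\det H_u$ is a unit of $\mathbb Z[w]/(w^L-1)$, the image of the lattice is discrete. Therefore the subspace $V$ on which all fibre sums vanish is spanned by lattice points.

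We exhibit a $t\in V$ that is negative at every occupied point. For $q\mid L$, let $S_q$ be the set of points over the primitive $q$-th roots of unity. Within $S_q$, every Galois orbit meets every fibre. Let $\mu$ count the free points of a set. For $s\in S_q$ with fibre $Z$ and orbit $O$, put

$$t(s)=\mu(\{s\})-\frac{\mu(Z)\,\mu(O)}{\mu(S_q)\,\#(Z\cap O)}.$$

This function is conjugation-invariant and sums to zero on every fibre and every orbit. Since $\mu(Z)$ and $\mu(O)$ are positive, it is negative at occupied points.

Negativity at those points defines an open cone in $V$, which must contain a lattice point. So there is a unit $u$ with $|u|<1$ at all occupied points of $S$, and with $|\det H_u|=1$ under every homomorphism. By Kronecker's theorem, $\det H_u$ has finite order. After replacing $u$ by a power, $\det H_u=1$ and $|u|\le\varepsilon$ at the occupied points.

By [16], $H_u$ is a product of elementary matrices. Since $w$ is invertible modulo $w^L-1$, their off-diagonal entries lift to $w\mathbb Z[w]$. This gives $A\in SL_N(\mathbb Z[w])$ with $A(0)=I$. On $S$ we have $Q=uB$ and $\ell=u^{-1}B^{-1}$, which proves property 1.

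**2) Removing reciprocal factors.** Since $A(0)=I$, the polynomial $R_l=B_l\ell_l$ lies in $1+z\mathcal O[z]$. Write $R^\dagger(z)=z^{\deg R}\overline R(1/z)$, where the bar conjugates the coefficients. We arrange that each $R_l$ is coprime to $R_l^\dagger$.

For each $l$ in turn, replace $\ell_l$ by

$$\ell_l+w^m(w^L-1)\sum_{i\ne l}t_i\ell_i,\qquad t_i\in\mathbb Z,$$

with $m$ large. This multiplies $A$ by a matrix in $SL_N(\mathbb Z[w])$ congruent to $I$ modulo $w(w^L-1)$. It therefore preserves the conclusions of step 1, and it leaves the other $\ell_i$ unchanged.

The new polynomial has the form $R=R_l+\sum_it_iG_i$. The polynomials $R_l$ and $G_i$ have no common zero. Indeed, $R_l(0)=1$, $R_l=u^{-1}$ on $S$, and the $\ell_i$ have no common zero elsewhere. Regard the $t_i$ as indeterminates. Then $R$ has degree one in $t$ with coprime coefficients, so it is irreducible over $\mathbb C(t)$.

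For large $m$, the leading coefficient of $R$ is a nonzero linear form $a(t)$. A common factor with $R^\dagger$ would force $R=aR^\dagger$. Comparing constant terms would give $a\bar a=1$, which is impossible. The resultant of $R$ and $R^\dagger$ is therefore a nonzero polynomial in $t$. Choose integers $t_i$ at which neither it nor $a$ vanishes.

**3) Choosing the prime.** By coprimality, there are Laurent polynomials $U_l,V_l$ over $\mathcal O$ and nonzero integers $D_l$ such that

$$U_l(z)R_l(z)+V_l(z)\overline{R_l}(1/z)=D_l.\tag{S3}$$

Let $b$ be a prime dividing no $D_l$. If $A'\equiv A\pmod{bw}$ and $\det A'=1$, the corresponding polynomial $R_l'$ satisfies $R_l'\equiv R_l\pmod b$ and $R_l'(0)=1$.

Suppose $R_l'(\alpha)=0$ with $|\alpha|=1$. Then $1/\alpha$ is an algebraic integer, and so is its complex conjugate $\alpha$. Also $\overline{R_l'}(1/\alpha)=0$. Evaluating (S3) at $\alpha$ shows that $D_l/b$ is an algebraic integer, a contradiction. This proves property 2. ∎

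## References

[1] G. Shtendel and A. Bhandari, "Unlimited sampling of multiband signals: Single-channel acquisition and recovery," arXiv:2510.27110, 2025.

[2] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[3] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[4] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," *IEEE J. Sel. Topics Signal Process.*, vol. 12, pp. 825–840, 2018.

[5] O. Ordentlich and U. Erez, "Integer-forcing source coding," *IEEE Trans. Inf. Theory*, vol. 63, pp. 1253–1269, 2017.

[6] Q. Zhang, J. Zhu, F. Qu, Z. Zhu and D. W. Soh, "On the identifiability from modulo measurements under DFT sensing matrix," arXiv:2401.00194.

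[7] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[8] Le Baron O. Ferguson, *Approximation by Polynomials with Integral Coefficients*, American Mathematical Society, 1980.

[9] J. L. Massey and M. K. Sain, "Inverses of linear sequential circuits," *IEEE Trans. Comput.*, vol. C-17, 1968.

[10] A. R. Calderbank, I. Daubechies, W. Sweldens and B.-L. Yeo, "Wavelet transforms that map integers to integers," *Appl. Comput. Harmon. Anal.*, vol. 5, 1998.

[11] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[12] T. Claasen, W. Mecklenbräuker and J. Peek, "Frequency domain criteria for the absence of zero-input limit cycles in nonlinear discrete-time systems, with applications to digital filters," *IEEE Trans. Circuits Syst.*, vol. 22, 1975.

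[13] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.

[14] W. Banaszczyk, "Closed subgroups of nuclear spaces are weakly closed," *Studia Math.*, vol. 80, pp. 119–128, 1984.

[15] J. P. Bell, K. Gunn, K. D. Nguyen and J. C. Saunders, "A general criterion for the Pólya–Carlson dichotomy and application," arXiv:2206.00862.

[16] K. Dennis, B. Magurn and L. Vaserstein, "Generalized Euclidean group rings," *J. Reine Angew. Math.*, vol. 351, pp. 113–128, 1984.

[17] L. Guyot, "On quotients of generalized Euclidean group rings," arXiv:1604.08639.
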